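# Exact minimaxity of the Gasser–Müller estimator and the value of the autocovariance in nonparametric regression with correlated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a point $x$, a regression function whose curvature is bounded by $L$, from $m$ experimental units observed at $n$ common times with correlated errors. Benelmadani, Benhenni and Louhichi used the inverse autocovariance matrix to reduce the variance of the Gasser–Müller estimator. We ask how much this matrix can be worth once the bias is counted. For Wiener errors it is worth nothing beyond its scale. The Gasser–Müller estimator with a rectangular kernel and an explicit window is the unique minimax linear estimator for all $m$ and $n$. This holds over the Hölder class on equidistant designs, and over the Taylor class at every point of an arbitrary design. For all autocovariances of Sacks–Ylvisaker type, the same estimator is within $O(m^{-2})$ of the minimax linear risk as soon as the mesh does not exceed the bandwidth. With the best window and a dense design, the gap is $\big(\frac{2}{15}\alpha'(x)^2+o(1)\big)/(mL)^2$, where $\alpha$ is the jump function. Full knowledge of the autocovariance is therefore worth a bounded and explicit number of experimental units.

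## 1 Introduction

A growth curve, or the concentration of a drug over time, is usually recovered by measuring several individuals at the same instants. The measurements of one individual are correlated, and the statistician has to decide whether this correlation is worth modelling. The usual framework is
$$Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}$$
where the $\varepsilon_j$ are independent copies of a centered process on $[0,1]$ with autocovariance $R$.

Hart and Wehrly (1986) [12] expanded the mean squared error (MSE) of the estimator of Gasser and Müller (1979) [10] in this model. Their work was extended to nonstationary errors by Benhenni and Rachdi (2007) [4], to local polynomials by Benhenni and Degras (2011) [3], and to a trapezoidal estimator in [2]. For errors as rough as the Wiener process, the MSE is $R(x,x)/m$ to first order, and smoothing with a bandwidth $h\asymp m^{-1/3}$ gains a term of order $m^{-4/3}$. Minimax rates for related models were found by Cai and Yuan (2011) [6] and by Berger, Hermann and Holzmann (2023) [5]. Rates do not separate these estimators.

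Other estimators use $R$ itself, such as the series estimator of Dette, Konstantinou and Schorning (2018) [7]. Our starting point is the projection estimator of Benelmadani, Benhenni and Louhichi (2018) [1]. Its variance is below that of the Gasser–Müller estimator by a term of order $1/(mn^2h)$, when both use the same kernel and bandwidth. This raises a question: *how far can the best possible use of $R$ improve on the Gasser–Müller weights?*

We answer it for the maximal MSE. The theory of Ibragimov and Khas'minskii (1985) [16] and Donoho (1994) [8] reduces minimax linear estimation to a convex program. For uncorrelated errors, such programs were solved by Sacks and Ylvisaker (1978) [19], Zhao (1997) [21] and Gao (2017) [9]. We show that for Wiener errors the finite sample solution is itself a Gasser–Müller estimator. For general errors we determine its distance to the optimum, including the constant.

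The rectangular shape has known continuous counterparts. It is the best nonnegative kernel for smoothing a distribution function (Jones (1990) [17]), and it corresponds to the extremal function of an inequality of Sz.-Nagy (1941) [20]. These facts bear only on the term of order $m^{-4/3}$. To our knowledge, the exact optimality of the discrete weights and the results at order $m^{-2}$ are new.

Section 2 defines the estimator and lists the assumptions. Section 3 contains the main results. Section 4 returns to the projection estimator, and Section 5 gives a numerical example. The proofs are in Section 6, and a duality lemma is in the Appendix.

## 2 Construction of the estimator

Fix a design $T_n=\{0\le t_1<\dots<t_n\le1\}$, a point $x\in\,]t_1,t_n[$ and a known constant $L>0$. The matrix $R_{|T_n}=(R(t_i,t_j))$ is assumed invertible. The class $\mathcal G=\mathcal G(L)$ is one of the following:

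- the Hölder class $\mathcal H(L)$ of functions whose derivative is $L$-Lipschitz;
- the larger Taylor class $\mathcal T(L)$ of functions with $|g(t)-g(x)-g'(x)(t-x)|\le L(t-x)^2/2$ for all $t$.

Let $\overline Y=\frac1m\sum_jY_j$. For $w\in\mathbb R^n$, which we identify with a signed measure on $T_n$, put
$$\hat g_w=\sum_{i=1}^nw_i\overline Y(t_i),\qquad \rho(w)=\sup_{g\in\mathcal G}\mathbb E\big(\hat g_w-g(x)\big)^2,\qquad \rho^*=\inf_w\rho(w).$$
The weights attaining $\rho^*$ may depend on the whole of $R$. We write $N=mL^2$.

### 2.1 Box estimator

Let $d_i=t_{i+1}-t_i$ and $d=\max_i d_i$. Let $s_i=(t_i+t_{i+1})/2$, with $s_0=-\infty$ and $s_n=+\infty$. The design point nearest to $u$ is $p(u)=t_i$ for $s_{i-1}<u\le s_i$.

**Lemma 1.** *Let $\tau>0$ and $h_\tau=(3\tau/N)^{1/3}$. Exactly one interval $[a,b]$ satisfies*
$$\int_a^b(p(u)-x)\,du=0,\qquad \int_a^b(p(u)-x)^2\,du=\frac{2\tau}{N}. \tag{2}$$
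*Let $h=(b-a)/2$.*

1. *If $x\in T_n$, or if $d\le h_\tau$, then $x\in[a,b]$.*
2. *If $d\le h_\tau$, then $|p-x|\le3h_\tau$ on $]a,b[$, and $h\ge h_\tau/27$.*
3. *If moreover $[x-4h_\tau,x+4h_\tau]\subset[t_1,t_n]$, then $|\frac{a+b}2-x|\le d/2$ and $h=h_\tau+O(d)$.*

**Definition 1.** The box estimator with parameter $\tau$ is $\hat g_\mu$, where $\mu=\mu_\tau$ has coordinates
$$\mu_i=\int_{s_{i-1}}^{s_i}\frac1{2h}\mathbf 1_{[a,b]}(u)\,du.$$

These are the Gasser–Müller weights of the rectangular kernel. The first equation in (2) shifts the window so that affine functions are reproduced. The second fixes the bandwidth. Near an edge the window overflows, and the excess mass goes to the extreme observation.

### 2.2 Assumptions and comments

**(A)** $R$ is continuous, and its restriction to the triangle $\{0\le s\le t\le1\}$ is $C^2$ up to the boundary.

The jump function is $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$. Put $r^\pm(t)=R^{(0,2)}(t,t^\pm)$ and $r=r^++r^-$. If $U$ is the restriction in (A), then $\alpha(t)=(U^{(1,0)}-U^{(0,1)})(t,t)$. Hence $\alpha$ is $C^1$, and $\alpha'=r^--r^+$.

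**(B)** $\alpha_0=\min\alpha>0$. We write $\alpha_1=\max\alpha$.

These conditions go back to Sacks and Ylvisaker (1966) [18]. We do not need the reproducing kernel condition on $R^{(0,2)}$ used in [1] and [18]. Our exact results concern the following special case, in which $\alpha=\sigma^2>0$.

**(W)** $R(s,t)=\sigma^2\min(s,t)+c_0+c_1(s+t)+c_2st$ for some constants $c_0,c_1,c_2$.

The irregularity of the design is measured by
$$\eta=\max_i\Big(1-\frac{\min(d_i,d_{i+1})}{\max(d_i,d_{i+1})}\Big)\in[0,1[,$$
with $\eta=0$ for equidistant designs.

**(C)** Either $\mathcal G=\mathcal T(L)$, or $\eta\le\kappa d$ for a fixed constant $\kappa$.

**Example 1.** Condition (W) covers the Wiener process, with or without an independent random intercept and slope, and the Brownian bridge. The Ornstein–Uhlenbeck process satisfies (A) and (B) with $\alpha'=0$. The autocovariance $\int_0^{\min(s,t)}(1+u)\,du$ satisfies them with $\alpha'=1$. Condition (C) holds for the regular designs $t_i=F^{-1}(i/n)$ when $F'$ is positive and Lipschitz on $[0,1]$.

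## 3 Local minimax results

### 3.1 Evaluation of the bias

Both classes contain all affine functions. So $\rho$ is infinite outside
$$\mathcal W=\Big\{w:\ \sum w_i=1,\ \sum w_it_i=x\Big\}.$$
For $w\in\mathcal W$, the Peano kernel $P_w(t)=\sum_iw_i(t_i-t)_+-(x-t)_+$ vanishes outside $]t_1,t_n[$ and satisfies $P_w''=w-\delta_x$. The maximal bias is $L\beta(w)$, where
$$\beta(w)=\|P_w\|_1\ \text{ for }\mathcal H(L),\qquad \beta(w)=\tfrac12\sum_i|w_i|(t_i-x)^2\ \text{ for }\mathcal T(L).$$
In both cases $\beta(w)\ge\|P_w\|_1$. If $w\ge0$, then $P_w\ge0$ by Jensen's inequality, and the two expressions agree. In particular, (2) says that $\mu\in\mathcal W$ and
$$2hN\beta(\mu)=\tau. \tag{3}$$

To compare $w\in\mathcal W$ with $\mu$, put
$$\Delta=P_w-P_\mu,\qquad\gamma=\beta(w)-\beta(\mu),\qquad S(w)=\gamma-2h\int\Delta\,d\mu.$$

**Proposition 1.**

1. *If $w\ge0$, then $S(w)\ge0$. Equality holds if in addition $w$ vanishes wherever $\mu$ does.*
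2. *If $\mathcal G=\mathcal T(L)$ and $x\in[a,b]$, then $S(w)\ge0$ for all $w\in\mathcal W$.*
3. *In all cases, $S(w)\ge-\frac3{\sqrt8}\,\eta\,d^{3/2}\|\Delta'\|_2$.*

### 3.2 Evaluation of the variance

For $t\notin T_n$ let $r_\mu(t)=\sum_i\mu_iR^{(0,2)}(t_i,t)$. Under (A), this function is bounded by a constant depending only on $R$.

**Proposition 2.** *Suppose that (A) holds, and let $\mathcal E=m\operatorname{Var}(\hat g_w-\hat g_\mu)$. Then*
$$m\operatorname{Var}\hat g_w-m\operatorname{Var}\hat g_\mu=\mathcal E-2\int\alpha\Delta\,d\mu+2\int r_\mu\Delta\,dt.$$
*For each $\epsilon>0$ there is $C_\epsilon$, depending only on $R$ and $\epsilon$, such that*
$$\Big|\mathcal E-\int\alpha\Delta'^2\,dt\Big|\le\epsilon\|\Delta'\|_2^2+C_\epsilon\|\Delta\|_1^2. \tag{4}$$
*Under (W), $r_\mu=0$ and $\mathcal E=\sigma^2\|\Delta'\|_2^2$.*

By (3), $N\beta(w)^2-N\beta(\mu)^2=N\gamma^2+\tau\gamma/h$. Adding the variances gives the identity on which the paper rests:
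$$m\big(\rho(w)-\rho(\mu)\big)=\mathcal E+N\gamma^2+\frac\tau hS(w)+2\int(\tau-\alpha)\Delta\,d\mu+2\int r_\mu\Delta\,dt. \tag{5}$$

### 3.3 Minimax risk and optimal window

The first theorem involves no asymptotics.

**Theorem 1.** *Suppose that (W) holds, and take $\tau=\sigma^2$. Assume one of the following:*

- *(a) the design is equidistant;*
- *(b) the design is arbitrary, $\mathcal G=\mathcal T(L)$ and $x\in[a,b]$.*

*Then, for every $w\in\mathbb R^n$,*
$$\rho(w)\ge\rho(\mu)+\operatorname{Var}(\hat g_w-\hat g_\mu). \tag{6}$$
*The box estimator is thus the unique minimax linear estimator.*

*Without (a) or (b), inequality (6) still holds for all $w\ge0$, and $\rho(\mu)-\rho^*\le9\sigma^2\eta^2d^3/(32mh^2)$.*

By Lemma 1, the condition $x\in[a,b]$ holds at design points, and it holds for all $x$ when $d\le h_\tau$. The theorem applies near the edges as well as in the interior.

For a general autocovariance we have the following bound.

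**Theorem 2.** *Suppose that (A) and (B) hold. There is a constant $C$, depending only on $R$, with the following property. For all $m$, $L$, $T_n$, $x$ and $\tau\in[\alpha_0/2,2\alpha_1]$ such that $d\le h_\tau$,*
$$0\le\rho(\mu_\tau)-\rho^*\le\frac Cm\Big(\frac1{mL^2}+h_\tau\big(\tau-\alpha(x)\big)^2+\frac{\eta^2d^3}{h_\tau^2}\Big).$$
*For $\mathcal T(L)$ the last term can be omitted.*

Under (C), the choice $\tau=\alpha(x)$ therefore gives a gap $O(1/(mL)^2)$. This single number can also be estimated. Put
$$h_*=\big(3\alpha(x)/N\big)^{1/3}.$$
Choose $i$ with $t_i\le x<t_{i+1}$. Let $\hat\alpha$ be the unbiased sample variance of the $m\ge2$ values $(Y_j(t_{i+1})-Y_j(t_i))/\sqrt{d_i}$.

**Corollary 1.** *Suppose that (A), (B) and (C) hold, that the errors are Gaussian, and that $d\le h_*/2$. The box estimator with $\tau=\hat\alpha$, which uses no knowledge of $R$, has maximal MSE at most $\rho^*+C/m^2$. Here $C$ depends only on $R$, $L$ and $\kappa$.*

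The next theorem gives the constant. It shows that the order $m^{-2}$ cannot be improved in general.

**Theorem 3.** *Suppose that (A), (B) and (C) hold. Fix $x$ and $L$, and let $m\to\infty$ along designs such that $m^{1/3}d\to0$ and $t_1,t_n$ stay away from $x$. Then*
$$\rho^*=\frac{R(x,x)}m-\frac{\alpha(x)h_*}{4m}\,(1+o(1)). \tag{7}$$
*For $\tau=\alpha(x)+\theta h_*$ with $\theta$ fixed,*
$$m^2L^2\big(\rho(\mu_\tau)-\rho^*\big)\longrightarrow\frac2{15}\alpha'(x)^2+\frac16\big(\theta+r(x)\big)^2. \tag{8}$$
*With the best window,*
$$m^2L^2\Big(\inf_{\tau>0}\rho(\mu_\tau)-\rho^*\Big)\longrightarrow\frac2{15}\alpha'(x)^2. \tag{9}$$

**Remark 1.** One extra unit lowers these risks by $(R(x,x)+o(1))/m^2$. The deficiency of the best box estimator, in the sense of Hodges and Lehmann (1970) [14], thus tends to
$$\frac{2\,\alpha'(x)^2}{15\,L^2R(x,x)}\quad\text{experimental units}.$$
This limit is zero for every stationary error process satisfying (A) and (B). By (7), smoothing itself is worth a number of units of order $m^{2/3}$.

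### 3.4 Nonlinear estimators

Classical arguments turn these results into statements about all measurable estimators $\hat g$. Part 1 below uses two-point laws, in the spirit of Hodges and Lehmann (1950) [13]. Parts 2 and 3 use the one-dimensional subproblems of [8]. The criterion in part 3 is that of Huber (1968) [15].

**Theorem 4.**

1. *Suppose that the maximal MSE is also taken over all laws of the array $(\varepsilon_j(t_i))$ with the means and covariances of Model (1). The units are then uncorrelated but need not be independent. The minimax risk among all estimators equals $\rho^*$.*
2. *For Gaussian errors, every estimator has maximal MSE over $\mathcal G(L)$ at least equal to the value of $\rho^*$ for $\mathcal G(L/\pi)$.*
3. *Let the errors be Gaussian and satisfy (W). Let $\tau>0$ be such that (a) or (b) holds. Put $B=L\beta(\mu_\tau)$, $\varsigma^2=\operatorname{Var}\hat g_{\mu_\tau}$, $z=\tau\varsigma/(\sigma^2B)$ and $q=B+z\varsigma$. Among all estimators, $\hat g_{\mu_\tau}$ minimizes*
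$$\sup_{g\in\mathcal G}\max\big\{\mathbb P(\hat g\ge g(x)+q),\ \mathbb P(\hat g\le g(x)-q)\big\}.$$
*The minimum is $\Phi(-z)$, where $\Phi$ is the standard normal distribution function.*

For independent Gaussian units and quadratic loss, we do not claim that $\rho^*$ is the minimax risk among all estimators. Part 2 and (7) show that nonlinearity can multiply the gain of order $m^{-4/3}$ by at most $\pi^{2/3}$.

## 4 Comparison with the projection estimator

For a kernel $K$ and a bandwidth $h$, the estimator $\hat g_n^{pro}(x)$ of [1] has weights $R_{|T_n}^{-1}(f_{x,h}(t_i))_{i\le n}$, where
$$f_{x,h}(t)=\frac1h\int_0^1R(s,t)K\Big(\frac{x-s}h\Big)ds.$$
These weights need not reproduce affine functions. The first part of the next corollary shows that the comparison does not depend on large regression functions.

**Corollary 2.** *Let $\mathcal G=\mathcal H(L)$.*

1. *Under the assumptions of Theorem 3, there are a constant $C$ and functions $g_m\in\mathcal G$ with $\sup_{[t_1,t_n]}|g_m|=O(m^{-1/3})$ such that, for every kernel and every bandwidth,*
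$$\mathbb E_{g_m}\big(\hat g_n^{pro}(x)-g_m(x)\big)^2\ge\rho(\mu_{\alpha(x)})-Cm^{-2}.$$
2. *Suppose that (W) holds, on any design. Among linear estimators with nonnegative weights, the box estimator with $\tau=\sigma^2$ minimizes the maximal integrated MSE over any subinterval of $]t_1,t_n[$. For Wiener errors, these competitors include all projection estimators with $K\ge0$.*

**Remark 2.** When $h\asymp m^{-1/3}$ and $m^{1/3}\ll n\ll m^{2/3}$, the variance reduction $1/(mn^2h)$ of [1] is much larger than $m^{-2}$. No advantage of that order over the box estimator exists for the maximal MSE. This does not conflict with the integrated MSE comparison in [1], which uses a common kernel and a common bandwidth $h=o(m^{-1/2})$.

## 5 Numerical example

Take standard Wiener errors, $t_i=(i-0.5)/10$ for $i=1,\dots,10$, $x=0.55$ and $L=10$. Equations (2) can be solved by hand, and Theorem 1 gives the following exact values for both classes.

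| $m$ | $h$ | nonzero minimax weights, centered at $x$ | $m\rho^*$ |
|---|---|---|---|
| 2 | 0.25 | $(1,1,1,1,1)/5$ | $0.55-3/50$ |
| 10 | 0.15 | $(1,1,1)/3$ | $0.55-1/30$ |
| 50 | 0.07 | $(1,5,1)/7$ | $0.55-1/70$ |
| 100 | 0.06 | $(1,10,1)/12$ | $0.55-1/120$ |

In the first two rows, the minimax linear estimator for these strongly correlated data is a plain moving average.

## 6 Proofs

We translate the axis so that $x=0$. Let $t_k<\dots<t_l$ be the support of $\mu$, so that
$$s_{k-1}\le a<s_k,\qquad s_{l-1}<b\le s_l.$$
By (2), $t_k<0<t_l$.

### 6.1 Proof of Lemma 1

The function $\Psi(u)=\int_0^up$ is convex and tends to $+\infty$ at both ends, because $t_1<0<t_n$. The intervals with $\int_a^bp=0$ and $\int_a^bp^2>0$ are exactly the sets $\{\Psi\le y\}$ with $y>\min\Psi$. Along this family, $\int_a^bp^2$ increases continuously and strictly from $0$ to $\infty$. This proves existence and uniqueness. Note that $\int_a^bp^2=\frac23h_\tau^3$, and that $|p(u)-u|\le d/2$ on $[t_1,t_n]$.

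*Part 1.* If $0\in T_n$, then $p(0)=0$. Since $p$ is monotone and takes both signs on $]a,b[$, we get $a<0<b$.

Now let $d\le h_\tau$, and suppose that $b<0$. Since $p_+(u)\le(u+d/2)_+$, we have $b>-d/2$ and
$$\int_a^bp_-=\int_a^bp_+\le d^2/8.$$
The interval $[t_k+d/2,-d/2]$, if nonempty, lies in $[a,b]$, and $p_-(u)\ge-u-d/2$ on it. Hence $(|t_k|-d)_+^2/2\le d^2/8$, that is, $|t_k|\le3d/2$. It follows that
$$\int_a^bp^2\le\Big(\frac d2+\frac{3d}2\Big)\frac{d^2}8<\frac23h_\tau^3,$$
a contradiction. The case $a>0$ is symmetric.

*Part 2.* The interval $[d/2,t_l-d/2]$, if nonempty, lies in $[a,b]$, and $p(u)\ge u-d/2$ on it. Thus $(t_l-d)_+^3\le2h_\tau^3$, so $t_l\le3h_\tau$. Likewise $t_k\ge-3h_\tau$. Then $\frac23h_\tau^3\le18hh_\tau^2$.

*Part 3.* Now $1<k$ and $l<n$, so $|p(u)-u|\le d/2$ on $[a,b]$. The two equations (2) give $|a+b|\le d$ and $h^3=h_\tau^3+O(dh_\tau^2)$. □

### 6.2 Proof of Proposition 1

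Let $G$ be the broken line through the points $(t_i,t_i^2/2)$, $k\le i\le l$. Continue it with slope $a$ to the left of $t_k$ and with slope $b$ to the right of $t_l$. For $k\le i<l$, its slope on $[t_i,t_{i+1}]$ is the midpoint $s_i$. Therefore
$$G''=2h\mu.$$
This identity is what singles out the Gasser–Müller weights. Two integrations by parts give $2h\int\Delta\,d\mu=\int G\,d(w-\mu)$. Since $\int G\,d\mu=\beta(\mu)$,
$$S(w)=\beta(w)-\int G\,dw. \tag{10}$$

*Parts 1 and 2.* For $i>l$,
$$\frac{t_i^2}2-G(t_i)=(t_i-t_l)\Big(\frac{t_i+t_l}2-b\Big)\ge0,$$
and the same inequality holds for $i<k$. This proves part 1. If $a\le0\le b$, then also $G\ge0$. Hence $|G(t_i)|\le t_i^2/2$ for all $i$, which proves part 2.

*Part 3.* Suppose that $l<n$, and put $e=t_l-b$. Since $-d_l/2\le e\le d_{l-1}/2$,
$$|e|\le\frac d2,\qquad|e|\le\frac{d_l}{2(1-\eta)}.$$
We construct a 1-Lipschitz function $v$ on $[t_l,t_n]$, with $v(t_l)=e$, whose means $\bar v_i$ over the intervals $[t_i,t_{i+1}]$ satisfy
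$$\sum_{i\ge l}d_i\bar v_i^2\le\tfrac9{16}\eta^2d^3. \tag{11}$$

If $\eta>1/3$, take $v(t)=\operatorname{sign}(e)(|e|-t+t_l)_+$. The sum is at most $\int v^2\le d^3/24$, which gives (11).

Let $\eta\le1/3$. On $[t_l,t_{l+1}]$, let $v$ go linearly from $e$ to $-(1-3\eta)e$. Its slope has modulus at most $(2-3\eta)/(2-2\eta)\le1$, and its mean is $3\eta e/2$. So (11) holds if all later means vanish. If there is a later interval, then $1-3\eta\le(1-\eta)^3$ gives $|v(t_{l+1})|\le(1-\eta)d_{l+1}/2$.

For the later intervals we use the profile
$$\phi(u)=\frac{1-\eta}2-u+2\Big(u-1+\sqrt{\eta/2}\Big)_+,\qquad0\le u\le1.$$
It is 1-Lipschitz and has integral zero. Moreover,
$$2|\phi(1)|=\big|1+\eta-2\sqrt{2\eta}\big|\le(1-\eta)^2,$$
because $3\eta\le2\sqrt{2\eta}$ and $2\sqrt{2\eta}-1-\eta<1/3<(1-\eta)^2$ for $\eta\le1/3$.

Suppose that $|v(t_i)|\le(1-\eta)d_i/2=d_i\phi(0)$. Continue $v$ by $v(t_i+ud_i)=v(t_i)\phi(u)/\phi(0)$. This piece is 1-Lipschitz and has mean zero. Its final value has modulus at most $(1-\eta)^2d_i/2\le(1-\eta)d_{i+1}/2$, so the construction can be repeated. This proves (11).

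Now let $g(t)=t^2/2$ on $[t_k,t_l]$ and $g'=b+v$ on $[t_l,t_n]$. Make the reflected construction on $[t_1,t_k]$, and extend $g$ affinely. Then $g\in\mathcal H(1)$, $g(0)=0$, and $g=G$ on the support of $\mu$. By (10),
$$S(w)\ge\int(g-G)\,d(w-\mu)=-\int(g-G)'\Delta'\,dt.$$
The function $\Delta'$ is constant on each $]t_i,t_{i+1}[$. The mean of $(g-G)'$ there is zero for $k\le i<l$, and is $\bar v_i$ otherwise. The Cauchy–Schwarz inequality and (11), used once for each side, finish the proof. □

### 6.3 Proof of Proposition 2

Let $\zeta=w-\mu=\Delta''$ and $f(t)=\sum_i\mu_iR(t_i,t)$. The difference of the two variances, multiplied by $m$, is $\mathcal E+2\int f\,d\zeta$. In the sense of distributions, $f''=r_\mu\,dt-\alpha\mu$. Two integrations by parts give the first formula.

Next, $\int R(s,t)\,d\zeta(t)=-\int R^{(0,1)}(s,t)\Delta'(t)\,dt$. The function $s\mapsto R^{(0,1)}(s,t)$ jumps by $\alpha(t)$ at $s=t$. Integrating by parts in $s$ therefore gives
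$$\mathcal E=\int\alpha\Delta'^2\,dt+\iint R^{(1,1)}(s,t)\Delta'(s)\Delta'(t)\,ds\,dt.$$
Under (W), the double integral is $c_2(\int\Delta')^2=0$. In general, choose a polynomial $Q$ within $\epsilon$ of the bounded function $R^{(1,1)}$ in $L^2$ of the square. Replacing $R^{(1,1)}$ by $Q$ costs at most $\epsilon\|\Delta'\|_2^2$. Finally,
$$\Big|\iint Q\,\Delta'\Delta'\Big|=\Big|\iint Q^{(1,1)}\Delta\Delta\Big|\le\|Q^{(1,1)}\|_\infty\|\Delta\|_1^2.\qquad\square$$

### 6.4 Proof of Theorem 1

We may assume that $w\in\mathcal W$. Under (W) and with $\tau=\sigma^2$, the last two terms of (5) vanish:
$$m\big(\rho(w)-\rho(\mu)\big)=\mathcal E+N\gamma^2+\frac{\sigma^2}hS(w).$$
By Proposition 1, $S(w)\ge0$ under (a), under (b), and whenever $w\ge0$. This gives (6). In general, with $y=\|\Delta'\|_2$, the right side is at least
$$\sigma^2\Big(y^2-\frac{3\eta d^{3/2}}{\sqrt8\,h}\,y\Big)\ge-\frac{9\sigma^2\eta^2d^3}{32h^2}.\qquad\square$$

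### 6.5 Proof of Theorem 2

The constants $c,C>0$ depend only on $R$. Write $\ell=h_\tau$, so that $N\ell^3=3\tau$ lies between two such constants. Since $\mu$ is a probability measure,
$$m\rho(\mu)\le\max R+N/4. \tag{12}$$
This proves the theorem for bounded $N$. We may therefore assume that $\ell$ is small.

Let $w\in\mathcal W$, and put
$$X^2=\|\Delta'\|_2^2+N\gamma^2,\qquad I=[-3\ell,3\ell],\qquad M=\max_I|\Delta|.$$
By Lemma 1, $\mu$ and $P_\mu$ are supported in $I$. Hence
$$\gamma\ge\|P_w\|_1-\|P_\mu\|_1\ge\int_{\mathbb R\setminus I}|\Delta|-6\ell M.$$
On $[3\ell,15\ell]$ we have $|\Delta|\ge M-\sqrt{18\ell}\,\|\Delta'\|_2$. It follows that
$$6\ell M\le\gamma+C\ell^{3/2}\|\Delta'\|_2,\qquad\|\Delta\|_1\le\gamma+12\ell M.$$
As $|\gamma|\le C\ell^{3/2}X$, we obtain
$$\ell M+\|\Delta\|_1\le C\ell^{3/2}X. \tag{13}$$

We now bound the terms of (5). By (4) with $\epsilon=\alpha_0/2$, and by (13),
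$$\mathcal E+N\gamma^2\ge\frac{\alpha_0}2\|\Delta'\|_2^2+N\gamma^2-C\ell^3X^2\ge cX^2.$$
Since $\alpha$ is Lipschitz and $r_\mu$ is bounded, the last two terms of (5) have modulus at most
$$C\big(\ell^{3/2}+\ell^{1/2}|\tau-\alpha(0)|\big)X.$$
Proposition 1 and $h\ge\ell/27$ give $\tau S(w)/h\ge-C\eta d^{3/2}X/\ell$. For $\mathcal T(L)$ we even have $S(w)\ge0$, by Lemma 1(1). Put
$$\delta=\ell^{3/2}+\ell^{1/2}|\tau-\alpha(0)|+\eta d^{3/2}/\ell,$$
omitting the last term for $\mathcal T(L)$. Then
$$m\big(\rho(w)-\rho(\mu)\big)\ge cX^2-C\delta X+\frac\tau hS(w)_+. \tag{14}$$
The right side is at least $-C^2\delta^2/(4c)$. □

### 6.6 Proof of Corollary 1

By normality, $\hat\alpha$ is independent of $\overline Y$. So the maximal MSE is at most $\mathbb E\rho(\mu_{\hat\alpha})$.

The law of $\hat\alpha$ is $\bar\alpha\chi^2_{m-1}/(m-1)$, where $\bar\alpha=\alpha(0)+O(d)$ by (A). Thus $\mathbb E(\hat\alpha-\alpha(0))^2=O(m^{-2/3})$. By a fourth moment bound, $\hat\alpha$ leaves $[\alpha(0)/2,2\alpha(0)]$ with probability $O(m^{-2})$. On that event, $\rho(\mu_{\hat\alpha})$ is bounded by (12).

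On its complement, $d\le h_{\hat\alpha}$. Theorem 2 and (C) then give
$$\rho(\mu_{\hat\alpha})-\rho^*\le Cm^{-2}+Cm^{-4/3}(\hat\alpha-\alpha(0))^2.$$
Taking expectations finishes the proof. □

### 6.7 Proof of Theorem 3

Here $\alpha,\alpha',r,r^\pm$ denote values at $x=0$. Take $\mu=\mu_\tau$ with $\tau=\alpha+\theta h_*$. By Lemma 1, $a/h_*\to-1$ and $b/h_*\to1$. The image $\bar\mu$ of $\mu$ under $t\mapsto t/h_*$ converges weakly to the uniform law on $[-1,1]$.

For a sequence $w=w_m\in\mathcal W$, put
$$D_m(u)=h_*^{-2}\Delta(h_*u),\qquad\Lambda_m(w)=mh_*^{-3}\big(\rho(w)-\rho(\mu)\big).$$
We show that the limiting problem is the minimization over $H_0^1(-1,1)$ of
$$\Lambda(D)=\alpha\int D'^2+3\alpha\Big(\int D\Big)^2+\int(\theta+r-2\alpha'u)D(u)\,du.$$

*Step 1: lower bound.* Suppose that $\Lambda_m(w_m)\le0$. By (C), $\delta=O(h_*^{3/2})$. Then (14) gives $X=O(h_*^{3/2})$ and $S(w)_+=O(h_*^4)$. Proposition 1 and (C) give the same bound for $S(w)_-$.

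By (13), $D_m$ is bounded in $L^1(\mathbb R)$, and $D_m'$ is bounded in $L^2(\mathbb R)$. So every subsequence has a further subsequence along which $D_m\to D$ locally uniformly and $D_m'\to D'$ weakly. Along it,
$$h_*^{-3}\gamma=h_*^{-3}S(w)+\frac{2h}{h_*}\int D_m\,d\bar\mu\longrightarrow\int_{-1}^1D. \tag{15}$$
Since $P_\mu\ge0$ is supported in $[t_k,t_l]$,
$$\gamma\ge\int_{t_k}^{t_l}\Delta+\int_{\mathbb R\setminus[t_k,t_l]}|\Delta|.$$
Comparison with (15) shows that the last integral is $o(h_*^3)$. Thus $D$ vanishes outside $]-1,1[$, and $D_m\to D$ in $L^1(\mathbb R)$.

Divide (5) by $h_*^3$ and consider its five terms in turn.

- By (4), with $\epsilon$ arbitrarily small, the first has lower limit at least $\alpha\int D'^2$.
- Since $Nh_*^3=3\alpha$, the second tends to $3\alpha(\int D)^2$.
- The third is bounded below by $o(1)$. Indeed it is nonnegative for $\mathcal T(L)$, and otherwise $S(w)_-\le C\kappa d^{5/2}h_*^{3/2}=o(h_*^4)$.
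- The fourth tends to $\int(\theta-\alpha'u)D$.
- For almost every $u\in\,]-1,1[$, we have $2r_\mu(h_*u)\to(1+u)r^++(1-u)r^-=r-\alpha'u$. So the fifth tends to $\int(r-\alpha'u)D$.

Therefore $\liminf\Lambda_m(w_m)\ge\Lambda(D)$ along the subsequence.

*Step 2: upper bound.* Let $D$ be smooth with compact support in $]-1,1[$. Let $\Delta$ be the broken line interpolating $h_*^2D(t/h_*)$ on $T_n$, and put $w=\mu+\Delta''$. For large $m$, $w\in\mathcal W$.

We have $|w_i-\mu_i|\le\|D''\|_\infty(s_i-s_{i-1})$. For large $m$, $\mu_i=(s_i-s_{i-1})/(2h)$ whenever $w_i\ne\mu_i$. Hence $w$ is eventually nonnegative with the same support as $\mu$, and $S(w)=0$. Also $D_m\to D$ strongly in $H^1$. The computation of Step 1 now gives $\Lambda_m(w)\to\Lambda(D)$. By density and Step 1,
$$\inf_w\Lambda_m(w)\longrightarrow\min\Lambda.$$

*Step 3: the constants.* The even and odd parts of $D$ decouple in $\Lambda$. The Euler equations give the minimizer
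$$D(u)=-\frac{\theta+r}{12\alpha}(1-u^2)+\frac{\alpha'}{6\alpha}(u-u^3),$$
and
$$\min\Lambda=-\frac{(\theta+r)^2}{18\alpha}-\frac{2\alpha'^2}{45\alpha}.$$
Multiplying by $-Nh_*^3=-3\alpha$ proves (8).

For $s,t$ in the support of $\mu$, assumption (A) gives a constant $c$ with
$$R(s,t)=R(0,0)+c(s+t)-\frac\alpha2|s-t|+O(h_*^2).$$
Thus $m\operatorname{Var}\hat g_\mu=R(0,0)-\alpha h_*/3+o(h_*)$. By (3), $N\beta(\mu)^2=\alpha h_*/12+o(h_*)$. Together with (8), this proves (7).

*Step 4: the best window.* Take $\theta=-r$. By (8), it remains to show that $\Lambda_m(w_m)\to0$ whenever the $w_m$ are box weights with $\Lambda_m(w_m)\le0$. Consider a limit $D$ as in Step 1.

The rescaled distribution functions of $w_m$ and $\mu$ differ by $h_*D_m'$, which tends to zero in $L^2$. So the rescaled $w_m$ also converge to the uniform law. Fix $\epsilon>0$. For large $m$, both windows contain $[s_{i-1},s_i]$ for all $i$ with $|t_i|\le(1-\epsilon)h_*$. For these $i$, the ratio $(w_i-\mu_i)/(s_i-s_{i-1})$ is constant. The value of $\Delta'$ on $]t_i,t_{i+1}[$ is therefore an affine function of $s_i$.

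After rescaling, the two coefficients of this affine function are bounded, because $D_m'$ is bounded in $L^2$ and $d/h_*\to0$. It follows that $D'$ is affine on $]-1,1[$. Hence $D=c(1-u^2)$ for some real $c$, and $\Lambda(D)=8\alpha c^2\ge0$. This proves (9). □

### 6.8 Proof of Theorem 4

We use Lemma 2 of the Appendix and its notation $\mathcal I(g)$.

*Part 1.* Linear estimators attain $\rho^*$, because their risk depends only on the first two moments. For the lower bound, fix $g\in\mathcal G$. If $\mathcal I(g)=0$, then $g$ and $-g$ are indistinguishable, and the minimax risk is at least $g(x)^2$.

Otherwise put $\lambda=1/\mathcal I(g)$. Let $e_1,\dots,e_m$ be independent $\mathcal N(0,R_{|T_n})$ vectors, and let
$$Z=\lambda\sum_jg_{|T_n}^{\top}R_{|T_n}^{-1}e_j.$$
Then $\operatorname{Var}Z=\lambda$, and $Z$ is independent of the vectors $e_j-Zg_{|T_n}$.

For $\xi=\pm1$, let $V$ be independent of the $e_j$, with values $\pm\sqrt{1+\lambda}$ and mean $\xi$. Its variance is $\lambda$. The vectors $Y_j=Vg_{|T_n}+e_j-Zg_{|T_n}$ have mean $\xi g_{|T_n}$ and the required covariances. Under the uniform prior on $\xi$, the posterior mean of $\xi$ is $V/(1+\lambda)$. The Bayes risk for $\xi g(x)$ is thus $g(x)^2/(1+\mathcal I(g))$. Now apply (16).

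*Part 2.* For $g\in\mathcal G(L/\pi)$, consider the functions $\xi g$ with $|\xi|\le\pi$. The prior density $\pi^{-1}\cos^2(\xi/2)$ vanishes at the endpoints and has Fisher information $1$. The data have Fisher information $\mathcal I(g)$. The van Trees inequality [11] bounds the Bayes risk for $\xi$ below by the inverse of their sum. Multiply by $g(x)^2$ and apply (16).

*Part 3.* The box estimator is normal, with variance $\varsigma^2$ and bias of modulus at most $B$. Both probabilities are therefore at most $\Phi(-z)$.

By Theorem 1, $\mu_\tau$ is minimax for the autocovariance $\tau R/\sigma^2$. Lemma 2 gives $g^*\in\mathcal G$, at which the bias is $B$, such that
$$g^*_{|T_n}=-\frac{\tau}{\sigma^2mB}R_{|T_n}\mu_\tau.$$
Hence $g^*(x)=-q$, and $\mathcal I(g^*)=z^2$ for the true autocovariance $R$. By the Neyman–Pearson lemma, every estimator satisfies
$$\mathbb P_{g^*}(\hat g\ge0)+\mathbb P_{-g^*}(\hat g\le0)\ge2\Phi(-z).\qquad\square$$

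### 6.9 Proof of Corollary 2

*Part 1.* Let $w^*$ attain $\rho^*$. By (3) and Step 1 of Section 6.7, $\beta(w^*)\sim h_*^2/6$. For large $m$, take for $g_m$ the function $g^*$ of Lemma 2. The inequality then follows from (8).

By the Cauchy–Schwarz inequality, the coordinates of $R_{|T_n}w^*$ have modulus at most $(m\rho^*\max R)^{1/2}=O(1)$. So $g_m=O(1/(mh_*^2))=O(m^{-1/3})$ on $T_n$. Between design points, $g_m$ differs from its linear interpolant by at most $Ld^2/8$.

*Part 2.* A finite maximal integrated MSE forces the weights to lie in $\mathcal W$ for almost every $x$. For nonnegative weights in $\mathcal W$, the function $Lt^2/2$ attains the maximal MSE at all $x$ simultaneously. It remains to integrate (6). For Wiener errors, the projection estimator integrates the kernel against the broken line through the origin and the data, held constant after $t_n$. Its weights are therefore nonnegative when $K\ge0$. □

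## 7 Appendix

The following lemma is the finite-dimensional form of the duality in [16] and [8]. We include its short proof. Put $\mathcal I(g)=m\,g_{|T_n}^{\top}R_{|T_n}^{-1}g_{|T_n}$.

**Lemma 2.** *The risk $\rho$ has a unique minimizer $w^*$, and*
$$\rho^*=\sup_{g\in\mathcal G}\frac{g(x)^2}{1+\mathcal I(g)}. \tag{16}$$
*If $B^*=L\beta(w^*)>0$, there is $g^*\in\mathcal G$ at which $\hat g_{w^*}$ has bias $B^*$ and*
$$g^*_{|T_n}=-\frac1{mB^*}R_{|T_n}w^*.$$
*At $g^*$, every linear estimator has MSE at least $\rho^*$.*

**Proof.** The set $\mathcal Z=\{g_{|T_n}:g\in\mathcal G,\ g(x)=g'(x)=0\}$ is compact, convex and symmetric. On $\mathcal W$ we have $L\beta(w)=\max_{y\in\mathcal Z}w^\top y$. The risk is strictly convex and coercive on $\mathcal W$, so $w^*$ exists and is unique.

The first order condition gives $y\in\mathcal Z$ and an affine function $A$ such that
$$w^{*\top}y=B^*,\qquad\tfrac1mR_{|T_n}w^*+B^*y+A_{|T_n}=0.$$

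Suppose that $B^*>0$. Add $A/B^*$ to a function representing $y$. The result $g^*$ has the two stated properties. They show that the gradient of the convex function $w\mapsto\mathbb E_{g^*}(\hat g_w-g^*(x))^2$ vanishes at $w^*$, where its value is $\rho^*$.

For any fixed $g$, the minimum of the MSE over $w\in\mathbb R^n$ is $g(x)^2/(1+\mathcal I(g))$, and this is at most $\rho^*$. This proves (16) when $B^*>0$.

If $B^*=0$, then $x\in T_n$, $w^*=\delta_x$ and $A=-R(\cdot,x)/m$ on $T_n$. Taking $g=\lambda A$ with $\lambda\to\infty$, the ratio in (16) tends to $R(x,x)/m=\rho^*$. □
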